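\documentclass[letterpaper,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\Ima}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\core}{\operatorname{core}}
\newcommand{\C}{\mathbb C}
\newcommand{\V}{\mathcal V}
\newcommand{\E}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\T}{\mathcal T}
\newcommand{\X}{\mathcal X}

\begin{document}

\title{Generic Feasibility of Pareto-Improving Damping Control in Swing Networks: An Exact Actuator Placement Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
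\maketitle

\begin{abstract}
Damping control of a forced oscillation is Pareto-improving if it lowers some nodal amplitude and raises none. One remote actuator cannot achieve this at every forcing frequency. This paper determines which sets of actuators can, for generic positive values of the couplings, inertias, and damping coefficients. The setting is a connected linear swing network with one sinusoidal source. Amplitudes are compared at the dynamic nodes, and unconstrained control phasors are chosen for each frequency. For any graph, source, placement, and target area, improvement in the area is generically possible at all frequencies if and only if no blocking set covers the area. Blocking sets are defined by counting nodes and spanning-forest edges. When one covers the area, a nonempty open set of networks fails at some frequency. For Pareto improvement and for lowering all amplitudes together, the criterion can be tested in polynomial time. On a complete graph it requires actuators at a strict majority of the nodes. On a tree, lowering all amplitudes requires actuators at the leaves of a binary subtree rooted at the source. Both conditions are also sufficient.
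\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{F}{orced} oscillations last as long as their source and can be observed far from the faulty device~\cite{ghorbaniparvar2017}. Until that device is removed, controlled power injections can be used to oppose its effect~\cite{trudnowski2020}. Such an injection superposes a second response on the first, so it may lower the amplitude at one bus and raise it at another. Even passive measures have this side effect. Xiao \emph{et al.}~\cite{xiao2026} showed that added local damping can strongly amplify the oscillation on individual lines.

Wang \emph{et al.}~\cite{wang2026} therefore proposed to ask for a \emph{Pareto improvement}, in which some amplitude falls and none rises. They proved that in every swing network, one actuator away from the source fails this test at some frequency. They also gave a three-node network in which two actuators pass it at all frequencies, and they named placement and coordination as subjects for further study. Their example silences one node and leaves the other two unchanged. It remained open how many actuators a general network needs, where they must be located, and whether they can lower all amplitudes together.

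Related work addresses other parts of the problem. Daley and Wang~\cite{daley2008} and Ubaid \emph{et al.}~\cite{ubaid2015} developed geometric design methods that attenuate vibration at local and remote points of a given structure. Lebon \emph{et al.}~\cite{lebon2026} found minimal actuator sets that decouple chosen nodes of a swing network from a disturbance, without constraining the amplitudes elsewhere. The closest mathematical result is due to Draisma \emph{et al.}~\cite{draisma2023}. They gave a matroid formula for the generic rank of the map that sends a vector in a complex linear space to the logarithms of its moduli. This rank describes a typical response at one frequency. A frequency sweep also meets exceptional responses at which the rank drops. Whether these obstruct control depends on sign conditions, and on whether a network with positive inertia and damping can produce them.

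This paper answers the placement question in the structural sense introduced by Lin~\cite{lin1974}: the graph and the placement are fixed, and feasibility is required for generic parameter values. The model is that of~\cite{wang2026} with several actuators, and amplitudes are compared at the dynamic nodes. There are three contributions.
\begin{enumerate}
\item A necessary and sufficient graph criterion is proved for generic feasibility at all frequencies, on every connected graph and for every target area. It also identifies the placements that fail on whole frequency intervals for an open set of parameters.
\item The criterion is shown to be decidable in polynomial time, both for Pareto improvement and for the simultaneous reduction of all amplitudes.
\item Explicit rules are derived for generically lowering all amplitudes at all frequencies. A complete graph needs exactly a strict majority of actuated nodes, and a tree needs exactly a binary subtree at the source with actuated leaves. On a graph of maximum degree $\Delta$, a known source with at least two neighbors needs at most $2\Delta$ actuators, whatever the size of the network.
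\end{enumerate}

Section~\ref{sec:model} states the model. Section~\ref{sec:cert} develops certificates of infeasibility, and Section~\ref{sec:main} proves the criterion. Sections~\ref{sec:rules} and~\ref{sec:cases} give placement rules and examples. Section~\ref{sec:discussion} discusses their scope, and Section~\ref{sec:conclusion} summarizes. The longer supporting proofs are in the appendices.

\section{Model and Feasibility Criterion}\label{sec:model}

\subsection{Grid Model}
Let $\G=(\V,\E)$ be a connected simple graph on the dynamic nodes $\V=\{1,\dots,n\}$, $n\geq2$. Its edges have weights $w_{ik}=w_{ki}>0$, with $w_{ik}=0$ for absent edges, and $L$ is the weighted Laplacian. The matrices $M=\diag(m_i)$ and $D=\diag(d_i)$ have positive diagonals. The source is at node $s$, and the actuators occupy a nonempty set $\mathcal C\subseteq\V\setminus\{s\}$. Write $\F=\V\setminus\mathcal C$. The small-signal dynamics are
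\begin{equation}\label{eq:swing}
 M\ddot\theta+D\dot\theta+L\theta=e_sq(t)+\sum_{c\in\mathcal C}e_cu_c(t)
\end{equation}
where $e_i$ is a coordinate vector.

At a frequency $\omega>0$, let $\widehat q\neq0$ be the source phasor and put $Q=L-\omega^2M+\jj\omega D$. This matrix is symmetric. All its principal submatrices are nonsingular, because their imaginary parts are positive definite~\cite[Lemma~1]{wang2026}. The baseline response is $a=Q^{-1}e_s\widehat q$. The control phasors are unrestricted, so a response $Y\in\C^n$ is \emph{attainable} exactly when
\begin{equation}\label{eq:attain}
 (QY-e_s\widehat q)_i=0\qquad\text{for all }i\in\F
\end{equation}

\subsection{Locked Nodes and Generic Feasibility}
An attainable $Y$ is \emph{harmless} if $|Y_i|\leq|a_i|$ for all $i\in\V$. Node $i$ is \emph{locked} at $\omega$ if every harmless response has $Y_i=a_i$.

If a harmless $Y$ has $Y_i\neq a_i$, then $(Y+a)/2$ is harmless and strictly lowers amplitude $i$. Averaging such responses gives one harmless response $Y^\circ$ that strictly lowers the amplitude at every unlocked node. Thus a Pareto improvement on $\V$ exists exactly when some node is unlocked. All amplitudes can be lowered together exactly when no node is locked.

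A \emph{network} on $\G$ is a positive parameter vector $(w,m,d)$. A property holds for \emph{generic} networks if it holds outside the zero set of a nonzero polynomial. It then holds on an open set of full measure.

\begin{definition}[Effective placement]\label{def:effective}
Let $\T\subseteq\V$ be a nonempty target area. A frequency is \emph{infeasible for $\T$} if every node of $\T$ is locked there. The placement $\mathcal C$ is \emph{effective for $\T$} if generic networks have no such frequency. It is \emph{fully effective} if generic networks have no locked node at any frequency.
\end{definition}

The choice $\T=\V$ gives the Pareto criterion of~\cite{wang2026} on the dynamic nodes.

\section{Certificates of Infeasibility at a Prescribed Frequency}\label{sec:cert}
The network $(w,m,d)$ at frequency $\omega$ has the same matrix $Q$ as the network
\begin{equation}\label{eq:scaling}
 (w,\omega^2m,\omega d)
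\end{equation}
at frequency $1$. We therefore take $\omega=1$ unless stated otherwise.

\subsection{Admissible Sets and Their Skeletons}
Add an auxiliary node $0$, joined only to $s$, and set $w_{0s}=1$ and $a_0=\widehat q$. This \emph{source edge} is not included in $L$. The baseline equations become
\begin{equation}\label{eq:balance}
 Q_{ii}a_i=\sum_{k=0}^nw_{ik}a_k,\qquad Q_{ii}=L_{ii}-m_i+\jj d_i
\end{equation}

For $S\subseteq\V$, let $\partial S$ be its set of neighbors in $\V\setminus S$, and let $N[S]=S\cup\partial S$. We say that $S$ \emph{covers} $\T$ if $\T\subseteq N[S]$. Let $\G_S$ be the graph formed by all edges with an end in $S$, including the source edge if $s\in S$. Call $S$ \emph{admissible} if $s\in S\subseteq\F$ and $\G_S$ is connected.

A \emph{block} of a graph is a bridge or a maximal $2$-connected subgraph. A block of $\G_S$ is \emph{internal} if one of its edges has both ends in $S$. For admissible $S$, the \emph{root} of a block is its node nearest to $0$. Replace each noninternal block by a spanning tree containing all edges of that block at its root. The result is the \emph{skeleton} of $S$. Any such choice of trees may be fixed.

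If $S$ induces a connected subgraph of $\G$, its skeleton is all of $\G_S$. Indeed, a block with a cycle contains two nodes of $S$, and hence every path between them.

\subsection{Certificates}
A \emph{point} is a pair $\xi=(w,a)$ with $w>0$ and nonzero complex entries $a_0,\dots,a_n$. Points have
\begin{equation}
 n_0=|\E|+2n+2
\end{equation}
real coordinates. A point is \emph{physical} if~\eqref{eq:balance} gives $m,d>0$. Physical points form an open set. Through~\eqref{eq:balance} they correspond, by rational maps in both directions, to the data $(w,m,d,\widehat q)$ whose baseline has no zero entry.

For a point $\xi$ and a complex vector $\psi$ with $\psi_0=0$, define
\begin{equation}\label{eq:flow}
 J_{ik}=w_{ik}(a_k\psi_i-a_i\psi_k),\qquad \lambda_i=\sum_{k=0}^nJ_{ik}
\end{equation}
The flow $J$ is antisymmetric. If~\eqref{eq:balance} holds on the support of $\psi$, then
\begin{equation}\label{eq:lambdaQ}
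 \lambda_i=a_i(Q\psi)_i,\qquad i\in\V
\end{equation}

A \emph{certificate on $S$} is a vector $\psi$ with support exactly $S$ such that $\lambda_i$ is real and nonnegative for all $i\in\V$. It is \emph{positive} if $\lambda_i>0$ on $N[S]$.

The next lemma adapts the classical approximation of Pareto optima by minimizers of weighted sums~\cite{arrow1953}.

\begin{lemma}[Approximation]\label{lem:approx}
Suppose all nodes of $\T$ are locked at a physical point $(w,a)$. Then $(w,a)$ is a limit of points with the same $w$, each having a certificate on an admissible set that covers $\T$.
\end{lemma}

\begin{IEEEproof}
Let $\Lambda\supseteq\T$ be the set of locked nodes. If an attainable $Y$ has $|Y_i|\leq|a_i|$ on $\Lambda$, then $(1-\varepsilon)Y^\circ+\varepsilon Y$ is harmless for small $\varepsilon>0$. Hence $Y=a$ on $\Lambda$.

For $l=1,2,\dots$, minimize
\begin{equation}
 \sum_{i\in\Lambda}|Y_i|^2+l\sum_{i\in\Lambda}\max\{|Y_i|^2-|a_i|^2,0\}^2
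\end{equation}
over the restrictions to $\Lambda$ of attainable responses. The minimum is at most $\sum_{i\in\Lambda}|a_i|^2$. The minimizers are therefore bounded, and their limit points satisfy $|Y_i|\leq|a_i|$. By the first paragraph, they converge to $a$ on $\Lambda$. A fixed affine right inverse of the restriction map extends them to attainable responses $Y^l\to a$.

Stationarity gives weights $\mu_i\geq1$ on $\Lambda$, and $\mu_i=0$ elsewhere, with $\Rea\sum_i\mu_i\overline{Y_i^l}z_i=0$ whenever $Qz$ vanishes on $\F$. These $z$ form a complex subspace, so the whole sum vanishes. Thus $\mu_i\overline{Y_i^l}=(Q\psi)_i$ for some $\psi$ supported in $\F$. Put $Y_0^l=\widehat q$. For large $l$, the pair $(w,Y^l)$ is a point, and~\eqref{eq:lambdaQ} gives $\lambda_i=\mu_i|Y_i^l|^2$ there.

Let $S'$ be the support of $\psi$. On a component of $\G_{S'}$ that avoids node $0$, the $\lambda_i$ sum to zero, so they all vanish. Hence $\T$ lies in a component containing $0$. Restricting $\psi$ to that component gives the certificate.
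\end{IEEEproof}

Call $w$ \emph{regular} if every minor of $(w_{ik})_{i,k\in\V}$ with disjoint row and column sets is nonzero, unless it vanishes for all weights on $\G$. Generic weights are regular. A point is \emph{nondegenerate} if $w$ is regular and $\sum_{k\in X}w_{ik}a_k\neq0$ for each node $i$ and each nonempty set $X$ of its neighbors.

\begin{lemma}[Reduction to the skeleton]\label{lem:skeleton}
Let $\psi$ be a certificate on an admissible set $S$. If $\psi$ is positive, or if the point is nondegenerate, then
\begin{equation}\label{eq:circulation}
 \sum_{k:\,\{i,k\}\text{ in the skeleton}}\Ima J_{ik}=0,\qquad i=0,\dots,n
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:skeleton}.

\section{An Exact Criterion for Multiple Actuators}\label{sec:main}
The rank $\rk Z$ of an edge set $Z$ is the number of edges in a spanning forest of $Z$. Fix an admissible set $S$. For $R\subseteq S$, let $\E_R$ be the set of edges of the skeleton of $S$ that have an end in $R$, and define
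\begin{equation}\label{eq:sigma}
 \sigma(R)=2|R|-\rk\E_R
\end{equation}
This compares the real unknowns with the equations in~\eqref{eq:circulation} when $\psi$ is supported in $R$. In particular,
\begin{equation}\label{eq:sigmaS}
 \sigma(\emptyset)=0,\qquad\sigma(S)=|S|-|\partial S|
\end{equation}
The rank is monotone and submodular, so
\begin{equation}\label{eq:super}
 \sigma(R\cup R')+\sigma(R\cap R')\geq\sigma(R)+\sigma(R')
\end{equation}
Unions and intersections of maximizers of $\sigma$ are therefore maximizers.

\begin{definition}[Blocking set]\label{def:blocking}
An admissible set $S$ is \emph{blocking} if $\sigma(R)\leq\sigma(S)$ for all $R\subseteq S$, and some node of $S$ lies in no proper subset that attains equality. It is \emph{strictly blocking} if $\sigma(R)<\sigma(S)$ for all proper subsets $R$.
\end{definition}

\begin{theorem}[Placement criterion]\label{thm:main}
Fix a connected graph $\G$, a source $s$, a placement $\mathcal C$, and a nonempty target area $\T$ in the model~\eqref{eq:swing}.
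\begin{enumerate}
\item If no blocking set covers $\T$, generic networks have no infeasible frequency for $\T$.
\item If a blocking set covers $\T$ but no strictly blocking set does, generic networks have only finitely many infeasible frequencies. Every network in some nonempty open set has at least one.
\item If a strictly blocking set covers $\T$, every network in some nonempty open set has an open interval of infeasible frequencies.
\end{enumerate}
Thus $\mathcal C$ is effective for $\T$ if and only if no blocking set covers $\T$. It is fully effective if and only if there is no blocking set.
\end{theorem}

\subsection{Dimension Facts Used in the Proof}
We use the following standard facts~\cite{bochnak1998,shafarevich2013}. A semialgebraic set has the same dimension as its Euclidean closure and its complex Zariski closure, and it has interior points if its dimension is full. For a projection of a semialgebraic or complex constructible set of dimension $N$, the points with fibers of dimension at least $f\geq0$ form a set of dimension at most $N-f$.

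Equation~\eqref{eq:circulation} is polynomial in the real coordinates of $(\xi,\psi)$. Let these coordinates take complex values, so that each $a_i$ and $\psi_i$ becomes a vector in $\C^2$. Let $\X_S$ be the set of complex solutions in which all edge weights and all $a_i$ are nonzero and $\psi$ has support exactly $S$. Its \emph{projection} is its image under $(\xi,\psi)\mapsto\xi\in\C^{n_0}$.

\begin{lemma}[Dimension count]\label{lem:dimension}
Let $S$ be admissible.
\begin{enumerate}
\item $\dim\X_S\leq n_0+\sigma(S)$, and at most one irreducible component, denoted $\X_S^*$, has this dimension.
\item The projection of $\X_S$ has codimension at least $1$ unless $S$ is strictly blocking, and at least $2$ unless $S$ is blocking.
\item If $S$ is blocking, $\X_S^*$ exists. Its projection is Zariski dense in $\C^{n_0}$ if $S$ is strictly blocking. Otherwise it is Zariski dense in a hypersurface $\{h=0\}$, where $h$ is irreducible and depends on $a$.
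\end{enumerate}
\end{lemma}

Appendix~\ref{app:dimension} proves this count, which ignores all signs. The next lemma shows that the signs can be realized without loss of dimension.

\begin{lemma}[Physical realization]\label{lem:realize}
For every admissible $S$, there is an injective rational map from an open ball in $\mathbb R^{n_0+\sigma(S)}$ into $\X_S$ with the following property. At each of its values $(\xi,\psi)$, the point $\xi$ is physical and all nodes of $N[S]$ are locked.
\end{lemma}

Appendix~\ref{app:realize} gives the construction. Finally, a hypersurface of failures affects an open set of networks only if a frequency sweep crosses it.

\begin{lemma}[Frequency crossing]\label{lem:crossing}
Let $S$ be blocking but not strictly blocking. Let $\Sigma\subseteq\{h=0\}$ be a smooth real hypersurface of physical points. At some point of $\Sigma$, the curve~\eqref{eq:scaling}, with $\widehat q$ fixed, is transversal to $\Sigma$.
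\end{lemma}

This is proved in Appendix~\ref{app:crossing}.

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{IEEEproof}
\emph{Generic statements.} Put $\kappa=2$ in case 1 and $\kappa=1$ in case 2. Consider the points with regular $w$ that have a certificate on an admissible set covering $\T$. The degenerate ones satisfy a nontrivial complex linear equation in $a$, so they have codimension at least $2$. By Lemma~\ref{lem:skeleton}, each of the others lies in the projection of some $\X_S$ with $S$ covering $\T$. By Lemma~\ref{lem:dimension}, these have codimension at least $\kappa$. Taking the closure preserves dimension. By Lemma~\ref{lem:approx}, the physical points with regular $w$ at which $\T$ is locked thus have codimension at least $\kappa$.

It remains to count the networks with some $a_i=0$. When all $|Q_{kk}|$ are large, the Neumann series gives
\begin{equation}\label{eq:walks}
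 \frac{a_i}{\widehat q}=\sum_{s=v_0,\dots,v_r=i}
 \frac{w_{v_0v_1}\cdots w_{v_{r-1}v_r}}{Q_{v_0v_0}\cdots Q_{v_rv_r}}
\end{equation}
where the sum is over walks in $\G$. It is positive when the $Q_{kk}$ are large and positive. Hence, for each $w>0$, the cofactor $a_i\det Q/\widehat q$ is a nonzero polynomial in the complex variables $Q_{kk}$. Its zeros have real codimension at least $2$.

Let $n_1=|\E|+2n$ be the number of network parameters. Locking does not depend on $\widehat q$. The networks with regular $w$ for which $\omega=1$ is infeasible therefore form a semialgebraic set of dimension at most $n_1-\kappa$. By~\eqref{eq:scaling}, the pairs consisting of a network with regular $w$ and one of its infeasible frequencies have dimension at most $n_1+1-\kappa$. Over a generic network, the fiber is empty if $\kappa=2$ and finite if $\kappa=1$.

\emph{Open sets of failures.} Let $S$ be a blocking set covering $\T$. The family in Lemma~\ref{lem:realize} has an irreducible Zariski closure of dimension $n_0+\sigma(S)$. By Lemma~\ref{lem:dimension}, it is Zariski dense in $\X_S^*$. Its projection $\mathcal B_S$ is a semialgebraic set of physical points at which $\T$ is locked.

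If $S$ is strictly blocking, $\mathcal B_S$ has dimension $n_0$ and so has interior points. At each of them, \eqref{eq:scaling} shows that all frequencies near $1$ are infeasible. Otherwise $\mathcal B_S$ has dimension $n_0-1$ and contains a smooth hypersurface $\Sigma$. By Lemma~\ref{lem:crossing} and the inverse function theorem, the curves~\eqref{eq:scaling} through $\Sigma$ fill an open set. Each network in it has an infeasible frequency.

For the last assertion, apply case 1 to each one-node target. Conversely, every blocking set covers $\{s\}$.
\end{IEEEproof}

Although the criterion ranges over exponentially many sets, its two main cases are tractable.

\begin{proposition}[Polynomial-time test]\label{prop:test}
A placement fails to be effective for $\V$ exactly when $\F$ itself is a blocking set covering $\V$. Both effectiveness for $\V$ and full effectiveness can be decided in time polynomial in $n$.
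\end{proposition}

Appendix~\ref{app:test} contains the algorithm and its proof.

\section{Placement Rules}\label{sec:rules}

\subsection{Fully Coupled Networks}
\begin{corollary}[Majority rule]\label{cor:majority}
Let $\G$ be complete.
\begin{enumerate}
\item If $|\mathcal C|>n/2$, the placement is fully effective.
\item If $|\mathcal C|=n/2$, case 2 of Theorem~\ref{thm:main} holds for every $\T$.
\item If $|\mathcal C|<n/2$, case 3 holds for every $\T$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Every $S$ with $s\in S\subseteq\F$ is admissible, covers $\V$, and has skeleton $\G_S$. For nonempty $R\subseteq S$, the value $\sigma(R)$ is $2|R|-n$ if $s\in R$, and $2|R|-n+1$ otherwise. So only the empty set can compete with $S$. Hence $S$ is blocking exactly when $2|S|\geq n$, and strictly blocking exactly when $2|S|>n$. The largest choice is $S=\F$.
\end{IEEEproof}

\subsection{Radial Networks}
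Mark all actuated nodes. Then repeatedly mark any node of $\V$ that has two marked neighbors. This process is known as bootstrap percolation~\cite{chalupa1979}. On a tree, it marks $s$ exactly when there is a subtree rooted at $s$ whose leaves are actuated and whose other nodes are unactuated and have two children each.

\begin{corollary}[Binary-subtree rule]\label{cor:tree}
On any connected graph, a fully effective placement marks $s$. On a tree, every placement that marks $s$ is fully effective.
\end{corollary}

\begin{IEEEproof}
Suppose $s$ is never marked, and let $S$ be its connected component among the unmarked nodes. Each node of $S$ has at most one neighbor in $\partial S$. Remove a nonempty set $X$ from $S$. The lost edges are those inside $X$, of rank at most $|X|-1$, at most $|X|$ edges to $\partial S$, and the source edge if $s\in X$. Thus $\sigma(S\setminus X)\leq\sigma(S)$, with strict inequality if $s\notin X$. So $S$ is blocking.

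Now let $\G$ be a tree containing the binary subtree, and let $S$ be admissible. Let $X$ consist of the nodes of the subtree that are joined to $s$ by a path in $S$. Removing $X$ loses the source edge and the $2|X|$ edges from $X$ to its children. Hence $\sigma(S\setminus X)>\sigma(S)$, and $S$ is not blocking.
\end{IEEEproof}

\subsection{Known and Unknown Source Locations}
\begin{corollary}[Known source]\label{cor:local}
Let $c_1,c_2\in\V$ be distinct neighbors of $s$. If $\mathcal C$ contains $N[\{c_1,c_2\}]\setminus\{s\}$, it is fully effective. Thus $\deg c_1+\deg c_2$ actuators suffice on any connected graph.
\end{corollary}

\begin{IEEEproof}
For every admissible $S$, the nodes $0,c_1,c_2$ are leaves of $\G_S$ attached to $s$. Removing $s$ lowers the rank by at least $3$, so it increases $\sigma$.
\end{IEEEproof}

\begin{corollary}[Any source]\label{cor:any}
A placement is fully effective for every source location in $\F$ if
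\begin{equation}\label{eq:hall}
 |\partial S|>|S|\qquad\text{for all nonempty }S\subseteq\F
\end{equation}
If every block of $\G$ is complete, as in trees and complete graphs, \eqref{eq:hall} is also necessary. On such graphs, more than $n/2$ actuators are therefore required.
\end{corollary}

\begin{IEEEproof}
By~\eqref{eq:sigmaS}, every blocking set violates~\eqref{eq:hall}. This proves sufficiency.

For necessity, let $S$ be a minimal violating set. Suppose it induces a disconnected subgraph. Take a shortest path joining two of its components, and an interior node $c\notin S$ of that path. Since blocks are complete, $c$ separates the ends of the path. So $S$ splits into nonempty parts $S_1,S_2$ with $N[S_1]\cap N[S_2]\subseteq\{c\}$. Minimality gives $|N[S]|\geq(2|S_1|+1)+(2|S_2|+1)-1>2|S|$, a contradiction.

Thus $S$ is connected. Place the source anywhere in $S$, so that $\sigma(S)\geq0$. For a proper subset $R$, a component of $\G_R$ that meets $R$ in $R'$ contributes $|R'|-|\partial R'|+1\leq0$ to $\sigma(R)$, and one less if $s\in R'$. Hence $S$ is blocking. The last claim is~\eqref{eq:hall} for $S=\F$.
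\end{IEEEproof}

\section{Analytical Case Studies}\label{sec:cases}

\subsection{The Three-Node Path}
The two-actuator example of~\cite{wang2026} is the path $1$--$2$--$3$ with $s=1$ and $\mathcal C=\{2,3\}$. The only admissible set is $\{1\}$. It has $\sigma=0$, so it is blocking but not strictly blocking. It covers nodes $1$ and $2$ and does not cover node $3$. The placement is therefore effective for node $3$ and for neither of the other two. These are exactly the nodes that the control in~\cite{wang2026} leaves unchanged. Adding the edge $\{1,3\}$ makes the same placement fully effective, by Corollary~\ref{cor:majority}.

\subsection{Rings}
On a ring with $n$ nodes, actuate the two neighbors of the source. For $n\geq5$ the ring is an internal block of $\G_\F$, and
\begin{equation}
 \sigma(\F)=\sigma(\F\setminus\{s\})=n-4
\end{equation}
A subset avoiding $s$ has $\sigma$ equal to its size minus its number of runs of consecutive nodes, which is at most $n-4$. Adding $s$ lowers this value by one unless the edges close the ring, in which case $\sigma(R)=2|R|-n$. So every proper subset containing $s$ has $\sigma<n-4$. The set $\F$ is blocking, and an open set of networks has a frequency with no Pareto improvement.

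For $n=4$, let $v$ be the node opposite the source. The set $\{s\}$ has $\sigma=-1$. For $S=\{s,v\}$ the ring is not internal, and the skeleton keeps only one edge at $v$. Then $\sigma(\{v\})=1>\sigma(S)=0$. The placement is fully effective. Counting in $\G_S$ would wrongly classify $\{s,v\}$ as blocking, so the skeleton cannot be omitted from the criterion.

\section{Discussion}\label{sec:discussion}
\subsection{Implications for Power Systems}
The criterion uses only the graph, so placements can be screened before inertia and damping are known. It also shows the value of knowing where a source can occur. On a tree of bounded degree, one known source with at least two neighbors needs a bounded number of actuators. Guarding against every source location needs actuators at most nodes.

The source is the decisive node. A placement that is effective for $\{s\}$ is fully effective, because every blocking set covers $s$.

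\subsection{Limitations and Future Work}
The feasibility statements are generic, and the failure statements concern open sets of networks. A placement that fails the test may still work for a particular network. Theorem~\ref{thm:main} therefore complements the single-actuator theorem of~\cite{wang2026}, which holds for all parameter values.

Genericity treats the edge weights as independent, whereas Kron reduction of a sparse grid can impose algebraic relations on them. Also, \cite{wang2026} monitors the eliminated buses as well. The failure statements remain valid under such additional amplitude constraints, but the feasibility statements cover only buses modeled as dynamic nodes.

Finally, the control phasors may depend on the frequency, the source, and the parameters. No lower bound on the reduction is claimed, and no single causal controller for all frequencies is constructed. These questions and the treatment of algebraic buses remain open here.

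\section{Conclusion}\label{sec:conclusion}
In linear swing networks, the placements that generically allow Pareto-improving damping of the dynamic nodes at every frequency are characterized by the absence of a blocking set covering the target area. The characterization holds on every connected graph. For lowering all amplitudes, it can be tested in polynomial time. It then reduces to a majority rule on complete graphs and to a binary-subtree rule on trees.

\appendices
\section{Proof of the Reduction to the Skeleton}\label{app:skeleton}
Since the $\lambda_i$ are real, \eqref{eq:circulation} holds with $\G_S$ in place of the skeleton. At node $0$ this follows from antisymmetry. It suffices to show that $J$ is real on each noninternal block $B$ that contains a cycle.

Every edge of $B$ joins a node $v\in S$ to a node $c\in\partial S$. Put $\nu_i=\sum_{k\in B}J_{ik}$ for $i\in B$, so that
\begin{equation}\label{eq:nu}
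 \nu_v=\psi_v\sum_{c}w_{vc}a_c,\qquad
 \nu_c=-a_c\sum_{v}w_{vc}\psi_v
\end{equation}
Here $v$ and $c$ range over the two sides of $B$. Deleting the edges of $B$ from $\G_S$ leaves one component for each node of $B$. If $i$ is not the root $r$, then $\nu_i$ is the sum of $\lambda$ over the component of $i$. Thus $\nu_i\geq\lambda_i\geq0$ for $i\neq r$, and $\nu_r=-\sum_{i\neq r}\nu_i$.

Define the unit complex numbers $\zeta_v=\overline{\psi_v}/\psi_v$ and $\zeta_c=a_c/\overline{a_c}$. Using~\eqref{eq:nu} and $\nu_c=\overline{\nu_c}$ gives
\begin{equation}
 \sum_v\nu_v\zeta_v=\sum_{v,c}w_{vc}\overline{\psi_v}a_c=-\sum_c\nu_c\zeta_c
\end{equation}
Multiplying $a$ by a unit complex number and $\psi$ by its inverse does not change $J$, so we may assume $\zeta_r=1$. Then $\sum_{i\neq r}\nu_i(1-\Rea\zeta_i)=0$. Hence $\zeta_i=1$ whenever $\nu_i\neq0$. For a positive certificate, all $\psi_v$ and $a_c$ are now real, as required.

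At a nondegenerate point, every $\nu_v$ is nonzero. So all $\psi_v$ are real, and so are the sums $\sum_cw_{vc}a_c$. The vector $y=(\Ima a_c)$ is supported on $Z=\{c:\nu_c=0\}$. Let $W=(w_{vc})$ have rows $v\in B\cap S$ and columns $c\in Z$. Then $Wy=0$ and $\psi^{\mathsf T}W=0$.

Suppose $y_c\neq0$, and let $v$ be a neighbor of $c$ in $B$. The vector $e_c$ is outside the row space of $W$. Since $\psi_v\neq0$, the vector $e_v$ is outside its column space. Changing $w_{vc}$ would therefore raise the rank of $W$, which is impossible for regular $w$. So $y=0$, and Lemma~\ref{lem:skeleton} follows.

\section{Proof of the Dimension Count}\label{app:dimension}
For $x=(x',x'')$ and $y=(y',y'')$ in $\C^2$, put $[x,y]=x'y''+x''y'$. On real coordinates this is $\Ima(xy)$. Let
\begin{equation}
 \beta_{ik}=[a_k,\psi_i]-[a_i,\psi_k]
\end{equation}
This is a nondegenerate alternating form in $p_i=(a_i,\psi_i)$ and $p_k=(a_k,\psi_k)$. Equation~\eqref{eq:circulation} reads $A(\xi)\psi=0$, where
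\begin{equation}\label{eq:A}
 A(\xi)\psi=\sum_{\{i,k\}\in\E_S}w_{ik}\beta_{ik}(e_i-e_k)
\end{equation}

For $R\subseteq S$, let $\Gamma_R$ be the span of the vectors $e_i-e_k$ over $\E_R$. Its dimension is $\rk\E_R$. Let $A_R$ be the restriction of $A(\xi)$ to vectors supported in $R$, and let $K_R$ be its kernel. Then
\begin{equation}\label{eq:kernel}
 \dim K_R\geq\sigma(R)
\end{equation}
with equality exactly when $A_R$ maps onto $\Gamma_R$. In this appendix, $\X_R$ denotes the solutions with support exactly $R$, always for the skeleton of $S$.

The group $GL_2(\C)$ acts by $a_i\mapsto ga_i$ for all $i$, together with the dual action on the $\psi_i$. This preserves every $\beta_{ik}$.

\subsection{The Upper Bound and the Top Component}
We first show that
\begin{equation}\label{eq:dimR}
 \dim\X_R\leq n_0+\sigma(R)\qquad\text{for all }R\subseteq S
\end{equation}
Split $\X_R$ into strata according to the set $Z\subseteq\E_R$ of edges on which $\beta$ vanishes. The numbers $w_{ik}\beta_{ik}$ form a circulation, so $Z$ contains every bridge of $\E_R$. In particular, all edges outside $Z$ have variable weights.

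Take a rooted spanning forest of $Z$, and choose the $p_i$ with parents before children. For a child $k$ of $i$, the condition $\beta_{ik}=0$ is a nontrivial linear equation in $p_k$. It involves $a_k$ if $i\in R$. Otherwise $k\in R$, and it involves $\psi_k$. The forest equations thus define a tower of open subsets of vector bundles. This is an irreducible variety $\mathcal W$ of codimension $\rk Z$ in the space of $(a,\psi)$.

For fixed $(a,\psi)$ in the stratum, $A\psi=0$ is a linear system in $w$ of rank $\rk(\E_R\setminus Z)$. The stratum therefore has dimension at most
\begin{equation}\label{eq:stratum}
 n_0+2|R|-\rk Z-\rk(\E_R\setminus Z)\leq n_0+\sigma(R)
\end{equation}

Now let $R=S$. Equality in~\eqref{eq:stratum} requires that no cycle meet both $Z$ and its complement, so that $Z$ is a union of blocks. Suppose one of them contains a cycle. By the construction of the skeleton, it has an edge $\{u,v\}$ with $u,v\in S$. Choose the forest to omit this edge and to have $u$ as a root. The parent $v'$ of $v$ differs from $u$.

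On the forest path from $u$ to $v'$, give all $a_i$ and $\psi_i$ second coordinate zero. This satisfies the equations on that path, and $p_{v'}$ can be taken not parallel to $p_u$. Since $v\in S$, we can then choose $p_v$ with $\beta_{v'v}=0$ and $\beta_{uv}\neq0$, and continue down the forest. So $\beta_{uv}$ does not vanish identically on $\mathcal W$, and the stratum loses one more dimension.

Only the stratum in which $Z$ is the set of bridges remains. It is parametrized by an open subset of the product of $\mathcal W$, the space of circulations, and the weights outside the skeleton. It is therefore irreducible or empty. This proves part 1.

\subsection{Sets That Are Not Blocking}
Let $\xi$ lie in the projection of $\X_S$. Its fiber is a nonempty open subset of $K_S$, and $K_R\neq K_S$ for each proper subset $R$. By~\eqref{eq:kernel},
\begin{equation}\label{eq:jump}
 \dim K_S>\dim K_R\geq\sigma(R)
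\end{equation}
If $S$ is not strictly blocking, this gives $\dim K_S\geq\sigma(S)+1$. In view of~\eqref{eq:dimR}, part 2 follows once we show that $\dim K_S\geq\sigma(S)+2$ when $S$ is not blocking.

If some $\sigma(R)$ exceeds $\sigma(S)$, this is~\eqref{eq:jump}. Otherwise the proper maximizers of $\sigma$ have union $S$. Choose a maximal one, $R_1$, and another, $R_2$, not contained in it. By~\eqref{eq:super}, $R_1\cup R_2=S$, and $R_0=R_1\cap R_2$ is a maximizer. Since $\Gamma_{R_1}+\Gamma_{R_2}=\Gamma_S$, comparing dimensions gives $\Gamma_{R_1}\cap\Gamma_{R_2}=\Gamma_{R_0}$.

Suppose $\dim K_S=\sigma(S)+1$. By~\eqref{eq:jump}, both $K_{R_0}$ and $K_{R_1}$ have dimension $\sigma(S)$. So they coincide, and $A_{R_0}$ is onto. Write a vector of $K_S$ with full support as $\psi^1+\psi^2$, supported in $R_1$ and in $S\setminus R_1$, respectively. Then $A\psi^1=-A\psi^2\in\Gamma_{R_0}$, so $A\psi^1=A\psi^0$ for some $\psi^0$ supported in $R_0$. Now $\psi^1-\psi^0\in K_{R_1}=K_{R_0}$. Hence $\psi^1$ vanishes on the nonempty set $R_1\setminus R_2$, a contradiction.

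\subsection{Blocking Sets}
Let $S$ be blocking. The space $K_R$ is the union of the fibers of the $\X_{R'}$ with $R'\subseteq R$. By~\eqref{eq:kernel} and~\eqref{eq:dimR}, a generic $\xi$ satisfies
\begin{equation}\label{eq:generic}
 \dim K_R=\max_{R'\subseteq R}\sigma(R')
\end{equation}
This is a generic-rank formula of the type found in~\cite{draisma2023}. If $S$ is strictly blocking, it shows that a generic vector of $K_S$ has full support, which proves part 3 in that case.

Otherwise, the union $P$ of all proper maximizers is itself a proper maximizer, possibly empty. By~\eqref{eq:generic}, $A_S$ and $A_P$ are generically onto. The induced map
\begin{equation}\label{eq:quotient}
 (\C^2)^{S\setminus P}\longrightarrow\Gamma_S/\Gamma_P
\end{equation}
is thus square and generically invertible. Its determinant $\delta(\xi)$ is homogeneous of positive degree in $a$ and contains no weight from $\E_P$. Let $h$ be an irreducible factor of $\delta$ that depends on $a$. The next step is in the spirit of the factorization of pure conditions in rigidity theory~\cite{white1983}.

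\emph{Claim: $A_P$ is onto at a generic point of $\{h=0\}$.} The map $A_P$ is a direct sum over the connected components of $\E_P$. If the claim fails, $h$ divides a nonzero minor of the summand for one component $G'$. Since $h$ also divides $\delta$, it depends only on the vectors $a_i$ with $i\in G'$.

The Cauchy--Binet formula applied to~\eqref{eq:A} gives
\begin{equation}
 \delta=\sum_{T}c_T\Bigl(\prod_{e\in T}w_e\Bigr)\det\beta_T
\end{equation}
Here $T$ ranges over the edge sets that give a basis of $\Gamma_S/\Gamma_P$, the $c_T$ are nonzero constants, and $\beta_T$ is the matrix of $\psi\mapsto(\beta_e)_{e\in T}$ on $(\C^2)^{S\setminus P}$. All these $T$ have the same size, so their monomials in $w$ are distinct even though $w_{0s}=1$. Hence $h$ divides some nonzero $\det\beta_T$.

This determinant factors over the connected components of $T$, so $h$ involves only the nodes of one of them. That component shares at most one node with $G'$, since otherwise a path in $T$ would sum to an element of $\Gamma_P$. Thus $h$ depends on a single vector $a_i$. But the connected group $GL_2(\C)$ preserves $\{\delta=0\}$, and hence its component $\{h=0\}$. It acts transitively on the nonzero values of $a_i$. This contradiction proves the claim.

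On a dense open subset of $\{h=0\}$, all weights and all $a_i$ are nonzero, $A_P$ is onto, and all the dimensions $\dim K_R$ are constant. There a kernel vector of~\eqref{eq:quotient} lifts to $K_S$, so $\dim K_S\geq\sigma(S)+1$. Let $R$ be the support of a generic vector of $K_S$. It is constant on this open set, and $R\not\subseteq P$. By~\eqref{eq:dimR},
\begin{equation}
 n_0+\sigma(R)\geq n_0-1+\dim K_S\geq n_0+\sigma(S)
\end{equation}
So $R$ is a maximizer not contained in $P$, which forces $R=S$. The part of $\X_S$ over this open set is irreducible of dimension $n_0+\sigma(S)$, and is therefore dense in $\X_S^*$. This completes Lemma~\ref{lem:dimension}.

\section{Proof of the Physical Realization}\label{app:realize}
\subsection{A Positive Certificate on a Spanning Tree}
Extend a spanning tree of $\G_S$ to a spanning tree of $\G$ with its source edge, and root it at $0$. Give the edge from $i$ to its parent the weight $\varepsilon^{\ell_i}$, where $\ell_i$ is the tree distance from $s$ to $i$. For now, give all other edges weight zero.

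Set $a_0=1$ and $\psi=0$ outside $S$. Moving away from the root, set $a_i=a_k/\rho_i$ for each node $i$ with parent $k$, as follows.
\begin{enumerate}
\item For $i\in S$, take $\rho_i=e^{3\pi\jj/4}$ and $\psi_i=(t_i+a_i\psi_k)/a_k$. Choose $t_i>0$ so large that $a_i\psi_i=t_i/\rho_i+a_k\psi_k/\rho_i^2$ has negative imaginary part.
\item For $i\in\partial S$, the parent is in $S$. Take $t_i=|a_k\psi_k|$ and $\rho_i=-a_k\psi_k/t_i$.
\item For $i\notin N[S]$, take $t_i=0$ and $\rho_i=\jj$.
\end{enumerate}
These choices do not depend on $\varepsilon$. In each case $|\rho_i|=1$, $\Ima\rho_i>0$, and $J_{ik}=\varepsilon^{\ell_i}t_i$. Hence $\lambda_i=\varepsilon^{\ell_i}(t_i+O(\varepsilon))$ is real, and it is positive on $N[S]$ for small $\varepsilon$. From~\eqref{eq:balance},
\begin{equation}
 -m_i+\jj d_i=
 \begin{cases}
 \rho_s+O(\varepsilon),&i=s\\
 \varepsilon^{\ell_i}(\rho_i-1+O(\varepsilon)),&i\neq s
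 \end{cases}
\end{equation}
So $m,d>0$ for small $\varepsilon$. Fix such a value.

\subsection{Perturbation to a Full Family}
Take as free parameters $w$, $\widehat q$, the entries $Q_{ii}$ with $\Ima Q_{ii}>0$ for $i\in S$, weights $\mu_i>0$ for $i\in N[S]$, and the values $a_i$ for $i\in\V\setminus N[S]$. Their real dimension is $n_0+2|S|-|N[S]|=n_0+\sigma(S)$. Define $a$ on $N[S]$ as the solution of
\begin{equation}\label{eq:minimize}
 \begin{aligned}
 &\text{minimize}&&\textstyle\sum_{i\in N[S]}\mu_i|Y_i|^2\\
 &\text{subject to}&&(QY-e_s\widehat q)_i=0,\quad i\in S
 \end{aligned}
\end{equation}
The constraints are independent because $Q_{SS}$ is nonsingular. The minimizer is unique. Among feasible vectors it is characterized by $\mu_i\overline{a_i}=(Q\psi)_i$ on $N[S]$, with a unique multiplier $\psi$ supported in $S$. This defines a continuous rational map $\Pi_S$ from the parameters to $(\xi,\psi)$.

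By~\eqref{eq:lambdaQ}, the tree construction is the value of $\Pi_S$ at $\mu_i=\lambda_i/|a_i|^2$. Choose a nearby open ball of parameters in which all edge weights are positive. By continuity, $\xi$ is physical and $\psi$ has support $S$ throughout this ball. Since $\lambda_i=\mu_i|a_i|^2$ on $N[S]$, the certificate is positive, and Lemma~\ref{lem:skeleton} gives $(\xi,\psi)\in\X_S$. The map is injective there, because~\eqref{eq:balance} recovers the $Q_{ii}$ and $\lambda$ recovers $\mu$.

Every harmless response satisfies the constraints of~\eqref{eq:minimize} and has no larger cost than $a$. By uniqueness, it equals $a$ on $N[S]$. This proves Lemma~\ref{lem:realize}.

\section{Proof of the Frequency Crossing}\label{app:crossing}
The set $\Sigma$ is Zariski dense in the irreducible hypersurface $\{h=0\}$. We may therefore take $h$ real, and shrink $\Sigma$ so that the gradient of $h$ does not vanish on it. Every algebraic symmetry of $\X_S$ preserves $\X_S^*$, by uniqueness. The real symmetry groups used below thus preserve $\{h=0\}$, and their generators are tangent to $\Sigma$.

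Use the coordinates $(w,\alpha,d,\widehat q)$, where $Q_{ii}=\alpha_i+\jj d_i$. The curves~\eqref{eq:scaling} are generated by
\begin{equation}\label{eq:Xi}
 \Xi=\sum_{i\in\V}(2\alpha_i\partial_{\alpha_i}+d_i\partial_{d_i})
 -2\sum_{i,k\in\V}w_{ik}\partial_{\alpha_i}
\end{equation}
Suppose, for a contradiction, that $\Xi$ is tangent to $\Sigma$ everywhere.

\emph{The $\widehat q$ directions.} Multiplying all $a_i$ by one complex number and all $\psi_i$ by its inverse preserves $J$. It changes only the coordinate $\widehat q$, so these directions are tangent.

\emph{The $\alpha$ directions.} For $l\in\V$ and $t>0$, divide $a_l$ and $\psi_l$ by $t$, and multiply the weights of the edges of $\G$ at $l$ by $t$. If $l=s$, also multiply $a_0$ by $t$. This preserves $J$ and multiplies $Q_{ll}$ by $t^2$, leaving the other diagonal entries fixed. So the fields
\begin{equation}
 X_l=\sum_{k\in\V}w_{lk}\partial_{w_{lk}}+2\alpha_l\partial_{\alpha_l}+2d_l\partial_{d_l}
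\end{equation}
are tangent. They commute with each other and with the first sum in~\eqref{eq:Xi}. For an edge $\{i,k\}$, the Lie bracket with $X_l$ multiplies $w_{ik}\partial_{\alpha_i}$ by the $l$th entry of $e_k-e_i$. These joint eigenvalues are nonzero and distinct for distinct ordered pairs. Brackets and linear combinations of tangent fields are tangent, so each $w_{ik}\partial_{\alpha_i}$ is tangent. Hence so is every $\partial_{\alpha_i}$.

\emph{The $d$ directions.} Locally, $\Sigma$ is now defined by an equation in $(w,d)$ alone. Fix $(w,d,\widehat q)$, and let $\gamma_i$ be the $d_i$ component of the normal. It does not depend on $\alpha$.

For $\eta\in\C$, the field $\dot a_i=\eta\overline{a_i}$, $i=0,\dots,n$, generates a subgroup of $SL_2(\mathbb R)$. It is therefore tangent, and it preserves the right side of
\begin{equation}
 d_i|a_i|^2=\sum_{k=0}^nw_{ik}\Ima(a_k\overline{a_i})
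\end{equation}
Thus $\dot d_i=-2d_i\Rea(\eta\overline{a_i}/a_i)$. Tangency for all $\eta$ gives
\begin{equation}\label{eq:phases}
 \sum_{i\in\V}\gamma_id_i\,\overline{a_i}/a_i=0
\end{equation}
This rational identity holds for $\alpha$ in an open set, and hence wherever it is defined.

Put $\alpha=t\alpha^0$ with $\alpha^0>0$, and let $t\to\infty$ in~\eqref{eq:walks}. The shortest paths dominate. The longer walks have relative size $O(t^{-1})$ and change the phase only by $O(t^{-2})$. Therefore
\begin{equation}
 \arg(a_i/\widehat q)=-t^{-1}(d_i/\alpha_i^0+g_i)+O(t^{-2})
\end{equation}
where $g_i$ depends on $\alpha^0$ only through nodes strictly closer to $s$ than $i$. The term of order $t^{-1}$ in~\eqref{eq:phases} yields $\sum_i\gamma_id_i(d_i/\alpha_i^0+g_i)=0$ for all $\alpha^0>0$. If $\gamma\neq0$, take a node $i$ farthest from $s$ with $\gamma_i\neq0$. The only term depending on $\alpha_i^0$ is $\gamma_id_i^2/\alpha_i^0$, which is impossible. So $\gamma=0$.

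All directions that keep $w$ fixed are thus tangent to $\Sigma$. The derivatives of $h$ with respect to the coordinates of $a$ vanish on $\Sigma$, so they are divisible by $h$. Having lower degree, they are zero. This contradicts the dependence of $h$ on $a$ and proves Lemma~\ref{lem:crossing}.

\section{Proof of the Polynomial-Time Test}\label{app:test}
A function satisfying~\eqref{eq:super} can be maximized with polynomially many evaluations and arithmetic operations~\cite{schrijver2000}. Repeated maximization finds its smallest maximizer among the sets containing a given node. Whether a given set is blocking can therefore be decided in polynomial time.

\subsection{Effectiveness for All of $\V$}
Suppose a blocking set $S$ covers $\V$. Then $\F$ is admissible and covers $\V$. The rational map $\Pi_\F$ of Appendix~\ref{app:realize} sends an open ball into $\X_\F$, so all its values lie in the Zariski closure of $\X_\F$.

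At each point of the set $\mathcal B_S$ from the proof of Theorem~\ref{thm:main}, the baseline solves~\eqref{eq:minimize} for $S$ and satisfies the constraints for $\F$. It therefore solves~\eqref{eq:minimize} for $\F$. So $\mathcal B_S$ lies in the Zariski closure of the projection of $\X_\F$. That projection has codimension at most $1$, and $\F$ is blocking by Lemma~\ref{lem:dimension}. Only $\F$ needs to be tested.

\subsection{Full Effectiveness}
For $s\in R\subseteq\F$, let $\core R$ consist of $s$ and the nodes of $R$ reached from $s$ along edges of internal blocks of $\G_R$. This operation is monotone in $R$. The graph $\G_{\core R}$ consists of the internal blocks so reached, together with pendant edges. Thus a core is admissible, is its own core, and loses no edge in its skeleton. On its subsets, $\sigma$ agrees with
\begin{equation}
 \sigma^\circ(R)=2|R|-\rk\G_R
\end{equation}
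This function satisfies~\eqref{eq:super} on all subsets of $\F$.

If $S$ is blocking, so is $\core S$. Indeed, the skeleton of $S$ retains all edges at the core, since a core node in a noninternal block other than the source edge is the root of that block. These edges form a union of blocks of the skeleton and meet no other node of $S$. So $\sigma$ is additive over the core and the rest of $S$, and the core maximizes $\sigma$ over its own subsets. If its proper maximizers had the whole core as their union, adding the rest of $S$ to each would contradict Definition~\ref{def:blocking}.

For each $v\in\F$, start from $R=\F$ and alternate two steps:
\begin{enumerate}
\item Replace $R$ by the smallest maximizer of $\sigma^\circ$ among its subsets containing $v$.
\item Replace $R$ by $\core R$.
\end{enumerate}
Abandon $v$ if $s$ or $v$ is lost. Otherwise both steps leave $R$ fixed after at most $n$ rounds, and we test whether $R$ is blocking.

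To see that this finds a blocking set whenever one exists, let $S=\core S$ be blocking. Choose $v\in S$ lying in no proper maximizer. Suppose $S\subseteq R$, and let step 1 return $R'$. Then
\begin{equation}
 \sigma^\circ(S\cap R')\geq\sigma^\circ(S)+\sigma^\circ(R')-\sigma^\circ(S\cup R')\geq\sigma^\circ(S)
\end{equation}
Since $v\in S\cap R'$, this forces $S\subseteq R'$. Step 2 also retains $S$, by monotonicity.

The final $R$ is a core, and each proper subset containing $v$ has a smaller value of $\sigma^\circ$. For any $X\subseteq R$, \eqref{eq:super} and $\sigma^\circ(X\cap S)\leq\sigma^\circ(S)$ give $\sigma^\circ(X)\leq\sigma^\circ(X\cup S)\leq\sigma^\circ(R)$. So $R$ is blocking, which proves Proposition~\ref{prop:test}.

\end{document}
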